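# A log m / log log m Law for Early Time Series Classification in the Latent Source Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent source model of Chen, Nikolov, and Shah, a time series is a shifted, noisy copy of one of $m$ labeled prototypes. If the gap between the classes grows linearly in time, then $O(\log M)$ time steps suffice for classification, where $M$ counts the shifted prototypes. We determine how far this guarantee can be improved. If the gap is measured only from the first time step, it cannot be improved. If the gap holds under all time shifts, the worst-case time over sub-Gaussian noise is $\Theta(\log M/\log\log M)$, and this time is attainable from training data alone. When single observations are already separated, we solve the problem for every sub-Gaussian noise law with a bounded density: the time is either bounded or asymptotic to $2\kappa\log M/\log\log M$ for an integer $\kappa$. For Gaussian noise it is bounded, and we find the exact worst-case error at every time step.

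## 1 Introduction

When a time series is classified as it streams in, each additional observation is a delay. A forecast that a news topic will go viral, for example, is useful only if it comes early. Chen, Nikolov, and Shah [4] quantified this delay in a model with $m$ labeled prototypes, called latent sources, time shifts of size at most $\Delta_{\max}$, and sub-Gaussian noise. Write $M=m(\Delta_{\max}+1)$. They conclude that $O(\log M)$ time steps suffice when the gap between the classes grows linearly. The model is developed further in [5]. We know of no improvement to this observation time.

There is good reason to expect $\log M$ to be optimal. For a Gaussian mixture with $M$ components, a squared separation of order $\log M$ is needed to learn the means from polynomially many samples [14], and also to cluster [7]. The same threshold governs the recovery of an unknown shift [15]. A linearly growing gap takes order $\log M$ steps to reach it.

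These lower bounds, however, constrain only the total distance between two means. A gap that is minimized over time shifts also separates every short stretch of one class from every short stretch of the other. We show that this makes classification possible when the total gap is $o(\log M)$.

**Our contributions.** For a linearly growing gap that holds under all shifts, we prove the following.

- Order $\log M/\log\log M$ time steps suffice for every sub-Gaussian noise law. A classifier that knows neither the sources nor the noise law attains this time using $O(m\log M)$ training series.
- No classifier improves on this in the worst case, even if it knows the sources. The two bounds also match, up to an absolute constant, in their dependence on the gap and the noise level.
- When the classes are separated at each time step, we find the leading constant for each noise density. For uniform noise on $[-\sigma,\sigma]$ and separation at most $\sigma$, the time is $(2+o(1))\log M/\log\log M$.
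- In the same setting with Gaussian noise, the time is bounded independently of $M$. The exact worst case uses evenly spaced levels with alternating labels, the arrangement of levels drawn in Figure 1 of [4].

We also show that $\log m$ is optimal if shifts are removed from the gap.

**Outline.** Section 2 defines the gap and the observation time. Section 3 states the results and compares them with earlier work. Section 4 gives examples. Proofs are in the appendices.

## 2 The Gap and the Observation Time

**Model.** There are $m\ge2$ sources $v:\mathbb Z\to\mathbb R$, divided into nonempty classes $\mathcal V_+$ and $\mathcal V_-$. We observe
$$S(t)=V(t+\Delta)+E(t),\qquad t=1,\dots,T,$$
where $V$ is a uniformly random source and $\Delta$ is uniform on $\{0,\dots,\Delta_{\max}\}$. The noise entries are i.i.d. with a law $P$ that is $\sigma$-sub-Gaussian, meaning $\mathbb Ee^{\lambda E(t)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The task is to predict the label of $V$. Labeled training series come from the same model and, as in [4], may be read at all times.

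**Gap.** Define
$$G^{(T)}=\inf_{v_\pm\in\mathcal V_\pm,\ \Delta_\pm\in\mathbb Z}\ \sum_{t=1}^T\big(v_+(t+\Delta_+)-v_-(t+\Delta_-)\big)^2 .$$
We call the sources *$(w,r)$-separated* if $G^{(w)}\ge r^2$. This implies $G^{(T)}\ge r^2\lfloor T/w\rfloor$. Hence the hypothesis $G^{(T)}=\Omega(\sigma^2T)$, with constants independent of $M$, is equivalent to $(w,r)$-separation for some fixed $w$ and $r>0$.

This gap differs from that of [4] in two ways. First, it compares sources, whereas theirs compares noisy training series. Under Gaussian noise the latter is about $2\sigma^2T$ for large $T$ even when the classes coincide, so it cannot limit the error on its own. Second, we allow all shifts, as the Twitter experiments of [4] do. This only strengthens our lower bounds, and our upper bounds for known sources use only shifts between $0$ and $\Delta_{\max}+T$.

With our gap, a union bound shows that choosing the nearest shifted source errs with probability at most $M\exp(-G^{(T)}/8\sigma^2)$. This recovers the time $O(\log M)$.

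**Observation time.** Let $\mathcal E_T$ be the error probability of the maximum a posteriori (MAP) classifier that knows the sources and $P$. No classifier has smaller error, whatever its training data. Fix $\delta\in(0,1/3)$. Let $T^*$ be the least $T$ such that $\mathcal E_T\le\delta$ for every $(w,r)$-separated collection of $m$ sources.

Unless stated otherwise, limits are taken as $M\to\infty$, through $m$ or $\Delta_{\max}$ or both, with $w,r,\sigma,\delta$ fixed. We abbreviate
$$\ell(M)=\frac{\log M}{\log\log M}.$$

**Notation.** Two nonnegative measures on $\mathbb R^w$ are *$r$-apart* if their supports are at Euclidean distance at least $r$. For a signed measure $\rho$, let $\|\rho\|_1$ be its total variation norm and let $\|\rho\|_*=\sup_x|\rho|(x+[0,1]^w)$. The symbol $*$ denotes convolution, and $\varphi$ is the characteristic function of $P$.

## 3 Lower Bounds and Matching Guarantees

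**Sub-Gaussian noise.** Our first two results determine the worst case over the noise laws allowed in [4].

**Theorem 1** (Performance guarantee). *Let $k=1+C_0w\sigma^2/r^2$, where $C_0$ is a suitable absolute constant.*

*(a) There is $c=c(w,r,\sigma)>0$ such that, for all $(w,r)$-separated sources, all $\sigma$-sub-Gaussian $P$, and all $T\ge w$,*
$$\mathcal E_T\le3\exp\big(-cNM^{-2k/N}\big),\qquad N=\lfloor T/w\rfloor. \tag{1}$$

*(b) Let $T=\lceil3wk\,\ell(M)\rceil$. There is a classifier that is given only $m,\Delta_{\max},w,r,\sigma$ and $2\lceil16m\log M\rceil$ training series, and whose error tends to $0$ uniformly over such sources and noise laws.*

At $N=(2k+\varepsilon)\ell(M)$, the quantity $NM^{-2k/N}$ grows like a positive power of $\log M$. Thus (1) gives $T^*\le(2wk+o(1))\ell(M)$. The proof of (a) counts only the positive sources. In the forecasting example, it is therefore enough that trends have few prototypes.

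**Theorem 2** (Lower bound). *If $r^2\le w\sigma^2/10$, then there is a $\sigma$-sub-Gaussian noise law for which, for all large $M$,*
$$T^*\ge\frac1{150}\cdot\frac{w^2\sigma^2}{r^2}\,\ell(M).$$

In this range, the worst-case observation time is therefore
$$\Theta\Big(\frac{w^2\sigma^2}{r^2}\cdot\frac{\log M}{\log\log M}\Big)$$
with absolute implied constants.

**The leading constant for each noise law.** Now let $w=1$, and suppose that $P$ has a bounded density $f$. Put $f_j(x)=x^jf(x)$. We say that $f$ *hides distance $r$ to order $k$* if there are $r$-apart measures $\rho_+,\rho_-$ on $\mathbb R$, not both zero and possibly of infinite mass, such that $\rho=\rho_+-\rho_-$ satisfies
$$\|\rho\|_*<\infty,\qquad \rho*f_j=0\ \text{ a.e. for }0\le j<k .$$
Order $0$ is always possible. Order $1$ says that the noise makes two separated patterns identical. Let $\kappa$ be the largest possible order.

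**Theorem 3** (Dichotomy). *Let $w=1$, and let $P$ be sub-Gaussian with a bounded density. Then $\kappa$ is finite. If $\kappa\ge1$, then*
$$T^*=(2\kappa+o(1))\,\ell(M).$$
*If $\kappa=0$, then $\mathcal E_T\le3e^{-cT}$ for some $c=c(P,r)>0$ and all $M$.*

**Gaussian noise.** Here we can compute the worst-case error itself. Let $Z\sim\mathcal N(0,\sigma^2)$, and let $Q_+$ and $Q_-$ be the laws of $Z$ and $Z+r$ modulo $2r$. Let $e_T$ be the Bayes error for deciding between $Q_+$ and $Q_-$, with equal priors, from $T$ independent samples.

**Theorem 4** (Exact worst-case error). *Let $w=1$ and $P=\mathcal N(0,\sigma^2)$. Then $\mathcal E_T\le e_T$ for all $T,m,\Delta_{\max}$ and all $(1,r)$-separated sources. For each fixed $T$, the supremum of $\mathcal E_T$ over such sources tends to $e_T$ as $M\to\infty$ with $m$ even.*

*Consequently, for even $m$ and large $M$, the time $T^*$ equals $T_\infty=\min\{T:e_T\le\delta\}$. As $r/\sigma\to0$,*
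$$T_\infty\sim\tfrac12\,\Phi^{-1}(\delta)^2\,e^{\pi^2\sigma^2/r^2},$$
*where $\Phi$ is the standard normal distribution function.*

**The role of time shifts.** These improvements disappear if the gap is measured only from the first time step.

**Proposition 5** (Gap without shifts). *Let $\Delta_{\max}=0$, and let the noise be $\mathcal N(0,\sigma^2)$ or uniform on $[-\sigma,\sigma]$. There is $c>0$ such that, for all large $m$, some collection of $m$ sources satisfies*
$$\sum_{t=1}^T(v_+(t)-v_-(t))^2\ge c\sigma^2T\qquad\text{for all }T\ge1\text{ and all }v_\pm\in\mathcal V_\pm,$$
*and yet has $\mathcal E_T>\delta$ for all $T\le c\log m$.*

**Comparison with deconvolution and mixture lower bounds.** Real zeros of $\varphi$ are known to affect density deconvolution [6, 8]. Belomestny and Goldenshluger [2] relate their effect to their multiplicities and to the tails of the unknown density. Our lower bound borrows from this literature the idea of concentrating a perturbation's spectrum near the zeros. Our sources obey no tail condition and have arbitrary dependence over time. In place of a tail condition, Lemma 6 shows that $M$ sources cannot keep the predictive distribution diffuse for long.

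Gaussian mixtures on disjoint or interlacing sets of points are known to be exponentially close for suitable weights [1, 18]. Lemma 12 identifies the exact extremal pair for a given separation. Its proof adapts the zero counting behind Kolmogorov's comparison theorem [12].

We also use coset coding [19], soft covering [9], Beurling's method of weak limits [3], a localization argument of Sjöstrand [16], and Hölder's inequality for dependent sums as in [10].

**Limitations.** The classifier in Theorem 1(b) uses exhaustive search, and we do not claim that the voting rules of [4] attain the improved time. The bounds involving $\ell(M)$ are asymptotic and may require very large $M$ when $r/\sigma$ is small. We obtain leading constants only for $w=1$.

## 4 Examples

The Fourier transform of $f_j$ is a multiple of $\varphi^{(j)}$. A measure $\rho$ that is hidden to order $k$ therefore has its spectrum in the real zeros of $\varphi$ of multiplicity at least $k$. In particular, $\kappa=0$ if $\varphi$ has no real zeros.

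**Sums of uniform variables.** Let the noise be a sum of $k$ independent uniform variables on $[-h,h]$. It is $h\sqrt{k/3}$-sub-Gaussian, and $\varphi(\xi)=(\sin(h\xi)/(h\xi))^k$. The measure $\rho=\sum_{j\in\mathbb Z}(-1)^j\delta_{jh}$ is periodic, with frequencies at the odd multiples of $\pi/h$. There $\varphi$ vanishes to order $k$, so this noise hides distance $h$ to order $k$. No zero has higher multiplicity. Thus, for $w=1$ and $r\le h$, we have $\kappa=k$ and $T^*\sim2k\,\ell(M)$.

**Uniform noise.** For uniform noise on $[-\sigma,\sigma]$, the equation $\rho*f=0$ forces $\rho$ to be $2\sigma$-periodic with zero mass per period. The supports of $\rho_+$ and $\rho_-$ then come within distance $\sigma$. For $w=1$ this gives a sharp transition:
$$T^*\sim2\,\ell(M)\ \text{ if }r\le\sigma,\qquad T^*=O(1)\ \text{ if }r>\sigma .$$
So for $r\le\sigma$ and large $M$, uniform noise forces a longer wait than Gaussian noise of any fixed variance.

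## A Proof of Theorem 1

Write $\mathrm{Ov}(F,F')=\int\min(dF,dF')$. The MAP error is at most the overlap $\mathrm{Ov}$ of the two class-conditional laws. Throughout the appendices, constants $c,C$ may change from line to line and never depend on $M$ or $T$.

We first reduce the theorem to the following inequality for a single window, where $P^w$ is the $w$-fold product of $P$:
$$\|(\mu-\nu)*P^w\|_1\ge a\|\mu\|_*^k\quad\text{for all }r\text{-apart probability measures }\mu,\nu\text{ on }\mathbb R^w. \tag{2}$$

**Lemma 6.** *Suppose that a $\sigma$-sub-Gaussian law $P$ satisfies (2) with $k\ge0$ and $a>0$. Let $U^+,U^-$ be random vectors in $(\mathbb R^w)^N$ whose $j$th blocks have $r$-apart laws for each $j$. Suppose that $U^+$ always lies within sup-distance $1$ of one of $M$ fixed vectors. Then the laws $F_\pm$ of $U^\pm$ plus noise satisfy*
$$\mathrm{Ov}(F_+,F_-)\le3\exp(-cNM^{-2k/N}),\qquad c=c(k,a,w,\sigma)>0.$$

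*Proof.* Let $X=(X_1,\dots,X_N)\sim F_+$. Let $\mu_j$ and $\nu_j$ be the conditional laws of $U_j^+$ and $U_j^-$, given that the earlier noisy blocks equal $X_1,\dots,X_{j-1}$. Choose versions carried by the supports of the unconditional laws, so that they are always $r$-apart. Put $p_j=\|\mu_j\|_*$.

Given the past, $X_j$ has law $\mu_j*P^w$, which gives mass at most $p_j$ to each unit cube. Conditioning successively, for every $y\in\mathbb Z^{wN}$,
$$\mathbb E\Big[\mathbf 1\{\lfloor X\rfloor=y\}\prod_jp_j^{-1}\Big]\le1. \tag{3}$$

Since $\mathbb Ee^{|E(t)|}\le2e^{\sigma^2/2}$, the noise has $\ell_1$ norm at most $CwN$ except with probability $e^{-N}$. An $\ell_1$ ball of radius $O(wN)$ in $\mathbb R^{wN}$ contains $e^{O(wN)}$ integer points. So, except with probability $e^{-N}$, the vector $\lfloor X\rfloor$ lies in a fixed set of size at most $Me^{C_1N}$.

Sum (3) over this set and apply Markov's inequality. Except with probability $2e^{-N}$, we obtain $\prod_jp_j^{-1}\le Me^{(C_1+1)N}$. By the AM–GM inequality, this implies
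$$\sum_jp_j^{2k}\ge e^{-2k(C_1+1)}NM^{-2k/N}. \tag{4}$$

Let $\Lambda_j$ be the likelihood ratio of $\nu_j*P^w$ to $\mu_j*P^w$ at $X_j$, ignoring any singular part. With $\Lambda=\prod_j\Lambda_j$ we have $\mathrm{Ov}(F_+,F_-)=\mathbb E\min(1,\Lambda)$. Any two laws satisfy $\int\sqrt{dF\,dF'}\le\exp(-\|F-F'\|_1^2/8)$. By (2), the conditional mean of $\sqrt{\Lambda_j}$ is therefore at most $\exp(-a^2p_j^{2k}/8)$, and so
$$\mathbb E\Big[\sqrt\Lambda\,\exp\Big(\frac{a^2}8\sum_jp_j^{2k}\Big)\Big]\le1.$$
Bound $\min(1,\Lambda)$ by $\sqrt\Lambda$ when (4) holds and by $1$ otherwise. This gives $\mathrm{Ov}(F_+,F_-)\le\exp(-cNM^{-2k/N})+2e^{-N}$, and we may take $c\le1$. ∎

**Lemma 7.** *There is an absolute constant $C_2$ such that every $\sigma$-sub-Gaussian law satisfies (2) with $k=1+C_2w\sigma^2/r^2$ and some $a=a(w,r,\sigma)>0$.*

*Proof.* Fix a Schwartz probability density $\psi_0$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$, and let $s_0^2$ be its second moment. Put $\Omega=4s_0\sqrt w/r$ and $\psi(x)=\prod_{i=1}^w\Omega\psi_0(\Omega x_i)$. A vector $Y$ with density $\psi$ has $\mathbb E\|Y\|^2=r^2/16$, so $\mathbb P(\|Y\|\ge r/2)\le1/4$.

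Let $\chi$ equal $1$ on the open $r/2$-neighborhood of $\operatorname{supp}\mu$, equal $-1$ on that of $\operatorname{supp}\nu$, and vanish elsewhere. For $x_0\in\mathbb R^w$, put $W(x)=(1+\lambda\|x-x_0\|)^{-w-1}$. Then
$$|W(x+Y)-W(x)|\le W(x)\big((1+\lambda\|Y\|)^{w+1}-1\big).$$
Choose $\lambda=\lambda(w,r)>0$ so that the last factor has mean at most $1/4$. On $\operatorname{supp}\mu$ we have $\mathbb E\chi(x+Y)\ge1/2$, and hence $\mathbb E(W\chi)(x+Y)\ge W(x)/4$. On $\operatorname{supp}\nu$ the latter expectation is at most $-W(x)/4$. With $\rho=\mu-\nu$, it follows that
$$\tfrac14\int W\,d\mu\le\int W\chi\cdot(\rho*\psi)\le\|W\|_1\|\rho*\psi\|_\infty .$$

Let $\epsilon=\|\rho*P^w\|_1$, so that $|\hat\rho(\xi)|\le\min\big(2,\epsilon/\prod_i|\varphi(\xi_i)|\big)$. Take the supremum over $x_0$ above and use Fourier inversion. For any $k\ge1$,
$$\|\mu\|_*\le C\int_{[-\Omega,\Omega]^w}|\hat\rho|\le C\epsilon^{1/k}\Big(\int_{-\Omega}^\Omega|\varphi|^{-1/k}\Big)^w. \tag{5}$$

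It remains to bound the last integral uniformly in $P$. The function $\varphi$ is entire, $\varphi(0)=1$, and $|\varphi(z)|\le e^B$ for $|z|\le4\Omega$, where $B=8\sigma^2\Omega^2$. By Jensen's formula, it has $J\le2B$ zeros $z_1,\dots,z_J$ in $|z|\le2\Omega$, counted with multiplicity. Write
$$\varphi(z)=g(z)\prod_{i=1}^J\frac{z-z_i}{2\Omega}.$$
Then $|g(0)|\ge1$, and the maximum principle gives $|g|\le e^B$ on $|z|\le4\Omega$. The function $B-\log|g|$ is harmonic and nonnegative on $|z|<2\Omega$. Harnack's inequality therefore gives $|g|\ge e^{-2B}$ on $|z|\le\Omega$.

Take $k=1+4B\ge2J$. If $J\ge1$, the AM–GM inequality yields, for $\xi\in[-\Omega,\Omega]$,
$$|\varphi(\xi)|^{-1/k}\le e^{1/2}\Big(1+\frac1J\sum_i\Big|\frac{\xi-z_i}{2\Omega}\Big|^{-1/2}\Big).$$
If $J=0$, the same holds without the sum. In either case the integral is $O(\Omega)$, and (5) gives (2). ∎

We take $C_0=8C_2$. Inequality (2) remains true when $k$ increases, so Lemmas 6 and 7 prove part (a). This choice of $C_0$ also covers separation $r/2$ and noise parameter $\sqrt2\sigma$, which we need next.

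**Proof of part (b).** We build candidate classifiers from one half of the training data and select among them using the other half. Write $D=\Delta_{\max}$, $n_0=\lceil16m\log M\rceil$, and $I=\{1-D,\dots,2D+T\}$.

By a Chernoff bound, except with probability $2/M$, every source occurs at least $n_0/2m$ times in each half. We condition on the sources and shifts of the training series and assume this event.

Add independent $\mathcal N(0,\sigma^2)$ noise to all training and test entries, and let $P$ now denote the resulting noise law. The possible laws are $\sqrt2\sigma$-sub-Gaussian and have uniformly Lipschitz densities. Truncating to $[-T,T]$ and discretizing shows that this family contains a $T^{-2}$-net $\mathcal P_0$ in total variation with $\log|\mathcal P_0|=T^{O(1)}=o(M)$.

*Candidates.* Put $h=\min(1,r/(8\sqrt w))$. A candidate consists of a law $P'\in\mathcal P_0$ and $m$ labeled vectors in $(h\mathbb Z)^I$. The vectors are obtained as follows:

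1. Choose $m$ series from the first half, keeping their labels.
2. Shift each back by an amount in $\{0,\dots,D\}$, restrict it to $I$, and round it to $h\mathbb Z$.
3. Add corrections in $h\mathbb Z$ whose total $\ell_1$ norm is at most $Cm|I|$.

The number of candidates is at most
$$\binom{n_0}m(D+1)^me^{O(m|I|)}|\mathcal P_0|=e^{O(m|I|)}.$$
Consider the first training series from each source. With probability tending to $1$, the total $\ell_1$ norm of their relevant noise entries is $O(m|I|)$. For suitable $C$, some candidate is then *good*: its vectors are within sup-distance $h$ of the respective sources, and $P'$ is within $T^{-2}$ of $P$.

*Tests.* Given a candidate, let $\mathcal U_\pm\subset\mathbb R^T$ consist of the points within sup-distance $h$ of a length-$T$ window of one of its vectors labeled $\pm$. Choose a randomized test that minimizes, to within $1/T$, the worst error over all means in $\mathcal U_\pm$ under noise $P'$.

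We use the minimax theorem of Kraft and Le Cam [13]: for two families of densities, the infimum over tests of the sum of the two worst-case errors equals the supremum of $\mathrm{Ov}$ over the two convex hulls.

For a good candidate, corresponding blocks of $\mathcal U_+$ and $\mathcal U_-$ are at distance at least $r-4h\sqrt w\ge r/2$, and there are at most $3M$ windows. By Lemmas 6 and 7, its test has worst error $o(1)$ under $P'$. Replacing $P'$ by $P$ adds at most $1/T$. The test thus has error $o(1)$ on every window of every true source within $I$.

*Selection.* From each series in the second half, extract the $2D+1$ windows of length $T$ with offsets $-D,\dots,D$. Their means are windows of sources within $I$. For each candidate, let $\hat e$ be the average error of its test on these windows, and let $e$ be the expectation of $\hat e$ given the first half. Output the test with the smallest $\hat e$.

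Each source, at each shift in $\{0,\dots,D\}$, accounts for at least a fraction $1/(4M)$ of the windows. Hence the error of a test on a new series is at most $4e$.

Group the windows by offset modulo $T$. This gives $T'=\min(T,2D+1)$ groups, each consisting of independent windows. Put $n'=n_0(2D+1)/T'$. Hölder's inequality across the groups, together with $e^{-x}\le1-x/2$ on $[0,1]$, gives
$$\mathbb E\exp\big(n'(e/2-\hat e)\big)\le1 .$$
By a union bound, with probability at least $1-1/M$, all candidates satisfy $e\le2\hat e+O(m|I|/n')$. Since $|I|T'\le3T(2D+1)$, the last term is $O(mT/n_0)=o(1)$. The selected test has $\hat e$ no larger than that of a fixed good candidate, whose expectation is $o(1)$. Its error therefore tends to $0$. ∎

## B Proof of Theorem 2

In this appendix, $f$ is a bounded sub-Gaussian density. For laws $\mu_0,\mu_1$ on $\mathbb R$, define
$$g_i=\mu_i*f,\qquad \bar g=\frac{g_0+g_1}2,\qquad u=\frac{g_0-g_1}{g_0+g_1},\qquad \eta=\int u^2\bar g,$$
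with $u=0$ where $\bar g=0$. Note that $\eta\le1$ and $\eta\le\|\sqrt{g_0}-\sqrt{g_1}\|_2^2$.

**Lemma 8.** *Suppose that $f$ hides distance $h$ to order $k\ge1$. For all large $K$, there are $h$-apart laws $\mu_0,\mu_1$ on $[-s,s]$, where $s=K\log^2K$, with $\eta\le CK^{-2k}$.*

*Proof.* Let $\rho=\rho_+-\rho_-$ be the hidden measure, and put $W(x)=\operatorname{sech}(x/K)$. For $K\ge1$, we have $|W^{(k)}|\le CK^{-k}W$ and $W(x')\le e^{|x-x'|}W(x)$. Let $\tilde g_\pm=(W\rho_\pm)*f$ and $Z=\int W\,d|\rho|$.

Expand $W(x)$ about $y$ to degree $k-1$. The polynomial part integrates to zero against $f(y-x)\rho(dx)$, because $\rho*f_j=0$ for $j<k$. Hence, for almost every $y$,
$$|\tilde g_+(y)-\tilde g_-(y)|\le CK^{-k}\int|y-x|^ke^{|y-x|}f(y-x)W(x)\,|\rho|(dx).$$
By the Cauchy–Schwarz inequality,
$$\big\|\sqrt{\tilde g_+}-\sqrt{\tilde g_-}\big\|_2^2\le\int\frac{(\tilde g_+-\tilde g_-)^2}{\tilde g_++\tilde g_-}\le CK^{-2k}Z\int|x|^{2k}e^{2|x|}f(x)\,dx .$$

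The last integral is finite, and $Z$ is bounded away from zero. Restricting $W\rho_\pm$ to $[-s,s]$ removes mass $O(Ke^{-\log^2K})$, so the bound $CK^{-2k}Z$ survives this restriction. In particular, both restricted measures have mass $(1/2+o(1))Z$.

Normalize them to obtain $\mu_0$ and $\mu_1$. The claim follows from $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$ in $L^2$. ∎

Next we combine entries into blocks that are far apart and even harder to distinguish.

**Lemma 9.** *Let $\mu_0,\mu_1$ be $h$-apart laws on $[-s,s]$. Let $b\ge1$ and $d=\lfloor b/10\rfloor+1$. There are two laws on $[-s,s]^b$ that are $h\sqrt d$-apart and whose noisy versions each have $\chi^2$ divergence at most $2^b\eta^d$ from $\bar g^{\otimes b}$.*

*Proof.* A Hamming ball of radius $d-1$ in $\mathbb F_2^b$ has at most $2^{0.47b}$ points. Choose a linear code $\mathcal C$ whose dual $\mathcal C^\perp$ is maximal among linear codes of minimum distance at least $d$. By maximality, the balls of radius $d-1$ around $\mathcal C^\perp$ cover $\mathbb F_2^b$, so $|\mathcal C|\le2^{0.47b}$. The balls around $\mathcal C$ then cover at most $2^{0.94b}$ points. Hence some coset $\mathcal C+z$ is at Hamming distance at least $d$ from $\mathcal C$.

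To draw a positive block, choose a uniform word $(c_i)$ in $\mathcal C$ and draw the entries independently from the laws $\mu_{c_i}$. For a negative block, use $\mathcal C+z$. The two block laws are $h\sqrt d$-apart.

Since $g_i=\bar g\,(1+(-1)^iu)$, each noisy density has the form
$$\bar g^{\otimes b}(x)\Big(1+\sum_{y\in\mathcal C^\perp\setminus\{0\}}\pm\prod_{i:y_i=1}u(x_i)\Big).$$
The products are orthogonal under $\bar g^{\otimes b}$ because $\int u\bar g=0$. Each has second moment at most $\eta^d$. ∎

The next lemma replaces a random process by finitely many sources.

**Lemma 10.** *Draw at least $m/3$ sources of one class independently. Let each be a concatenation of independent blocks of length at most $b$ with entries in $[-s,s]$, where $s\ge1$, plus a fixed $b$-periodic sequence. Let $\hat F$ be the resulting class-conditional density of $(S(1),\dots,S(T))$, and let $F=\mathbb E\hat F$. Then*
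$$\mathbb E\|\hat F-F\|_1\le b\sqrt{6(T+b)(Cs)^T/M},\qquad C=C(f).$$

*Proof.* For each $x$, the value $\hat F(x)$ is an average of at least $M/3$ terms, one for each source and shift. Each term lies in $[0,\|f\|_\infty^T]$ and is correlated with at most $2(T+b)$ terms. Thus
$$\operatorname{Var}\hat F(x)\le6(T+b)\|f\|_\infty^TF(x)/M.$$

The density $F$ is a mixture of at most $b$ translates of densities $F'$, each describing a random vector in $[-s,s]^T$ plus noise. Cauchy–Schwarz with the weight $\prod_t(1+x_t^2/s^2)$ gives
$$\Big(\int\sqrt{F'}\Big)^2\le\big(\pi s(2+\sigma^2)\big)^T.$$
Integrating the square root of the variance bound proves the lemma. ∎

**Lemma 11.** *Let $b=\lceil w/2\rceil$ and $d=\lfloor b/10\rfloor+1$. If $f$ hides distance $r/\sqrt d$ to order $k\ge1$, then $T^*\ge(2kd-o(1))\ell(M)$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and set
$$T=\lfloor(1-\varepsilon)2kd\,\ell(M)\rfloor,\qquad K=(T\log T)^{1/(2kd)}.$$
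Apply Lemmas 8 and 9 with $h=r/\sqrt d$. Draw $\lfloor m/2\rfloor$ positive and $\lceil m/2\rceil$ negative sources by concatenating independent blocks of the appropriate type, all on a common grid. Add $(2s+r)(t\bmod b)$ to every source at time $t$.

These sources are $(w,r)$-separated. Consider two windows of length $w$ with opposite labels. If their starting times differ modulo $b$, their first entries differ by at least $r$. Otherwise they contain complete blocks in the same position, since $w\ge2b-1$, and these blocks are at distance at least $r$.

A window of length $T$ meets at most $T$ blocks. For either label and any fixed shift, its noisy law therefore has $\chi^2$ divergence at most
$$(1+2^b\eta^d)^T-1=O(1/\log T)$$
from a translate of $\bar g^{\otimes T}$. The translate does not depend on the label. Hence the averaged densities of Lemma 10 satisfy $\|F_+-F_-\|_1\to0$.

Also $T\log(Cs)=(1-\varepsilon+o(1))\log M$, so the bound in Lemma 10 tends to $0$. Some realization of the sources thus has $\|\hat F_+-\hat F_-\|_1\to0$. Both labels have probability at least $1/3$, so $\mathcal E_T\ge1/3-o(1)>\delta$. Since $\mathcal E_T$ is nonincreasing in $T$, we conclude that $T^*>T$. ∎

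To prove Theorem 2, put $h=r/\sqrt d$ and $k=\lfloor3d\sigma^2/r^2\rfloor$. Since $d>w/20$ and $r^2\le w\sigma^2/10$, we have $k\ge1$. The sum of $k$ uniform variables on $[-h,h]$ is $\sigma$-sub-Gaussian, and by Section 4 it hides distance $h$ to order $k$. Lemma 11 completes the proof, because
$$2kd\ge\frac{3d^2\sigma^2}{r^2}>\frac3{400}\cdot\frac{w^2\sigma^2}{r^2}.\qquad∎$$

## C Proof of Theorem 3

For $w=1$, Lemma 11 gives $T^*\ge(2k-o(1))\ell(M)$ whenever $f$ hides distance $r$ to order $k\ge1$. Comparison with Theorem 1 shows that $\kappa$ is finite. This proves the lower bound.

For the upper bounds, we claim that there is a Schwartz function $\psi$ with compactly supported Fourier transform such that
$$\|\rho\|_*\le C\sum_{j=0}^\kappa\|\rho*f_j*\psi\|_\infty \tag{6}$$
for every difference $\rho$ of two finite $r$-apart measures.

Suppose not. Choose such functions $\psi_l$ with $\hat\psi_l=1$ on $[-l,l]$. After scaling and translation, we obtain differences $\rho_l$ with
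$$\|\rho_l\|_*=1,\qquad|\rho_l|([0,1])\ge\tfrac12,\qquad\sum_{j=0}^\kappa\|\rho_l*f_j*\psi_l\|_\infty\le1/l.$$
Along a subsequence, their positive and negative parts converge vaguely. The limits are $r$-apart and not both zero, and their difference $\rho$ has $\|\rho\|_*<\infty$.

Let $\theta$ be any Schwartz function with compactly supported Fourier transform. For large $l$ we have $\theta=\theta*\psi_l$, so $\|\rho_l*f_j*\theta\|_\infty\le\|\theta\|_1/l$. The function $f_j*\theta$ is Schwartz and $\|\rho_l\|_*=1$, so we may pass to the limit and obtain $\rho*f_j*\theta=0$. As $\theta$ is arbitrary, $\rho*f_j=0$ for all $j\le\kappa$. This contradicts the maximality of $\kappa$ and proves (6).

Now let $\rho=\mu-\nu$ for $r$-apart probability measures $\mu,\nu$, and put $\epsilon=\|\rho*f\|_1$.

**The case $\kappa\ge1$.** Fix a real number $k>\kappa$. The entire function $\varphi$ has finitely many zeros in the support of $\hat\psi$. Let $z(\xi)$ be the distance to these zeros, capped at $1$. On that support, for $j\le\kappa$, we have $|\varphi^{(j)}|\le C$ and $|\varphi^{(j)}/\varphi|\le Cz^{-\kappa}$. Hence
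$$|\hat\rho\,\varphi^{(j)}|\le C\min(1,\epsilon z^{-\kappa})\le C\epsilon^{1/k}z^{-\kappa/k}.$$
The right side is integrable on the support of $\hat\psi$. By Fourier inversion, (6) implies (2) with exponent $k$. Lemma 6 gives $T^*\le(2k+o(1))\ell(M)$, and we let $k$ decrease to $\kappa$.

**The case $\kappa=0$.** Since $\psi$ is Schwartz, (6) implies $\|\rho'\|_*\le C_3\|\rho'*f\|_*$ for every difference $\rho'$ of finite $r$-apart measures. We apply this to $\rho'=W_x\rho$, where $W_x(y)=e^{-\lambda|y-x|}$. With $\tilde f(y)=(e^{\lambda|y|}-1)f(y)$, we have
$$|(W_x\rho)*f-W_x\cdot(\rho*f)|\le(W_x|\rho|)*\tilde f .$$
The $\|\cdot\|_*$ norm of the right side is at most $\|\tilde f\|_1\|W_x\rho\|_*$. Choose $\lambda>0$ so that $C_3\|\tilde f\|_1\le1/2$. Then
$$e^{-\lambda}|\rho|([x,x+1])\le\|W_x\rho\|_*\le2C_3\int W_x\,|\rho*f|.$$
Integrating over $x$ gives $2e^{-\lambda}\le4C_3\epsilon/\lambda$. This is (2) with $k=0$, and Lemma 6 gives $\mathcal E_T\le3e^{-cT}$. ∎

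## D Proof of Theorem 4

Let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density. We use two classical facts [11]:

- A nonzero sum $\sum_ic_i\gamma(\cdot-x_i)$ with $x_1<x_2<\cdots$ has at most as many real zeros as the finite sequence $(c_i)$ has sign changes.
- For bounded measurable $g$, the function $g*\gamma$ has no more sign changes than $g$.

Let $q(x)=\sum_{j\in\mathbb Z}\gamma(x-2rj)$ be the density of $Q_+$, and put $\vartheta=e^{-\pi^2\sigma^2/2r^2}$. By Jacobi's product formula [17], $q(x)$ is proportional to
$$\prod_{j\ge1}\big(1+2\vartheta^{2j-1}\cos(\pi x/r)+\vartheta^{4j-2}\big).$$
Thus $q$ is even and strictly decreasing on $[0,r]$.

**Lemma 12.** *Let $\mu,\nu$ be finitely supported, $r$-apart probability measures on $\mathbb R$. For all $\pi_+,\pi_-\ge0$,*
$$\int\min(\pi_+\,\mu*\gamma,\ \pi_-\,\nu*\gamma)\le\int\min(\pi_+\,dQ_+,\ \pi_-\,dQ_-).$$

*Proof.* Each side is the least weighted error of a test. By the monotonicity of $q$, an optimal test on the right is the indicator $\phi_a$ of $[-a,a]+2r\mathbb Z$ for some $a\in[0,r]$. Constant tests are available on both sides, so assume $0<a<r$.

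Put $H=\phi_a*\gamma$. This function is even and $2r$-periodic, and $H'(x)=q(x+a)-q(x-a)<0$ on $(0,r)$. Its range is therefore $[\alpha,\beta]$, where $\alpha=H(r)$ and $\beta=H(0)$. The two errors of $\phi_a$ are $\alpha$ and $1-\beta$.

Let $A$ and $B$ be the supports of $\mu$ and $\nu$. It suffices to find $\phi:\mathbb R\to[0,1]$ with $\phi*\gamma\ge\beta$ on $A$ and $\phi*\gamma\le\alpha$ on $B$. Put $\zeta=(\alpha+\beta)/2$ and $\tau_0=(\beta-\alpha)/2$. Let $\epsilon_x=1$ on $A$ and $\epsilon_x=-1$ on $B$, and define
$$\tau=\max_{0\le\phi\le1}\ \min_{x\in A\cup B}\epsilon_x\big(\phi*\gamma(x)-\zeta\big).$$
We must show that $\tau\ge\tau_0$. The functions $\phi*\gamma$ are uniformly Lipschitz, so $\tau$ is continuous in the points. By a slight dilation, we may assume that $A$ and $B$ are at distance strictly greater than $r$. Suppose that $\tau<\tau_0$.

*The optimal test.* The vectors $(\phi*\gamma(x))_{x\in A\cup B}$ form a compact convex set. There is therefore a saddle point $(\phi,\lambda)$, where $\lambda$ is a probability vector on $A\cup B$. Let $J$ be the number of sign changes of $\epsilon_x$ along the support of $\lambda$. The function
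$$F=\sum_x\lambda_x\epsilon_x\gamma(\cdot-x)$$
has at most $J$ zeros. Optimality gives $\phi=\mathbf 1\{F>0\}$ almost everywhere and $\tau=\int(\phi-\zeta)F>0$. Moreover, $U=\phi*\gamma-\zeta$ equals $\epsilon_x\tau$ on the support of $\lambda$.

If $J=0$, then $\tau\in\{\zeta,1-\zeta\}$, and both values are at least $\tau_0$. So $J\ge1$. There are then points $x_0<\dots<x_J$, with consecutive distances greater than $r$, at which $U$ alternates between $\tau$ and $-\tau$.

The derivative $U'$ is a nonzero signed sum of at most $J$ translates of $\gamma$, one for each jump of $\phi$. It has at most $J-1$ zeros. Hence $U$ is strictly monotone on one of the $J$ intervals $(x_{i-1},x_i)$. Choose $[y,y+r]$ inside that interval, and choose $\tau'$ with
$$\max(|U(y)|,|U(y+r)|)<\tau'<\tau .$$

*Comparison with the periodic test.* Put $\theta=\tau'/\tau_0<1$ and $\tilde U=\theta\,(H(\cdot-y')-\zeta)$. Here $y'\in\{y,y+r\}$ is chosen so that $\tilde U(y)$ has the sign of $U(x_{i-1})$. We have $|\tilde U|\le\tau'$ everywhere, and $\tilde U(y)=-\tilde U(y+r)=\pm\tau'$. Thus $U-\tilde U$ strictly alternates in sign along
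$$x_0,\dots,x_{i-1},\ y,\ y+r,\ x_i,\dots,x_J,$$
which gives at least $J+2$ sign changes.

On the other hand, $U-\tilde U=(\phi-\tilde\phi)*\gamma$, where $\tilde\phi=(1-\theta)\zeta+\theta\phi_a(\cdot-y')$ takes values strictly between $0$ and $1$. So $\phi-\tilde\phi$ has the sign of $F$ almost everywhere, and $U-\tilde U$ has at most $J$ sign changes. This is a contradiction. ∎

**Upper bound.** Let $F_\pm^T$ be the class-conditional densities of the first $T$ observations. We show by induction on $T$ that, for all $\pi_\pm\ge0$,
$$\int\min(\pi_+F_+^T,\pi_-F_-^T)\le\int\min(\pi_+\,dQ_+^{\otimes T},\pi_-\,dQ_-^{\otimes T}). \tag{7}$$
Given the first $T-1$ observations $x$, the last observation has conditional densities $\mu*\gamma$ and $\nu*\gamma$ as in Lemma 12. Apply the lemma with weights $\pi_\pm F_\pm^{T-1}(x)$. This replaces the last observation by an independent sample from $Q_\pm$. Fix that sample, absorb its two densities into the weights, and apply the induction hypothesis. This proves (7).

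Now let $\pi_\pm$ be the class probabilities, so that the left side of (7) is $\mathcal E_T$. The right side is concave and symmetric in $(\pi_+,\pi_-)$, so it is at most its value $e_T$ at equal priors.

**Lower bound.** Let $\mu_0$ be uniform on $\{0,2r,\dots,2r(K-1)\}$, and let $\mu_1$ be its translate by $r$. The density $\mu_0*\gamma$ is at most $q/K$ everywhere and has mass $O(1/K)$ outside $[0,2rK)$. It is therefore within $O(1/K)$ in $L^1$ of $K^{-1}q\,\mathbf 1_{[0,2rK)}$. The same holds for $\mu_1*\gamma$ with $q(\cdot-r)$ in place of $q$.

For fixed $T$, the Bayes error between the $T$-fold products thus tends to $e_T$ as $K\to\infty$. Draw $m/2$ sources with i.i.d. entries from each of $\mu_0$ and $\mu_1$. These sources are $(1,r)$-separated. Apply Lemma 10 with $b=1$, and let first $M$ and then $K$ tend to infinity.

**Asymptotics.** As $\vartheta\to0$, the Fourier series of $q$ gives
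$$q(x)=\frac{1+2\vartheta\cos(\pi x/r)+O(\vartheta^4)}{2r}.$$
The log-likelihood ratio of one sample is $4\vartheta\cos(\pi x/r)+O(\vartheta^3)$. Under $Q_+$, it has mean $(4+o(1))\vartheta^2$ and variance $(8+o(1))\vartheta^2$. By the central limit theorem, $e_T\to\Phi(-\sqrt{2t})$ whenever $T\vartheta^2\to t\in(0,\infty)$. Since $e_T$ is nonincreasing in $T$, the formula for $T_\infty$ follows. ∎

## E Proof of Proposition 5

For either noise law and any $\eta_0>0$, there are $h>0$ and $h$-apart laws $\mu_0,\mu_1$ on some interval $[-s,s]$ with $\eta\le\eta_0$. For uniform noise this follows from Lemma 8. For Gaussian noise, use the two lattice laws of Appendix D with a small spacing $h$ in place of $r$, take $K$ large, and note that $\eta\le\frac12\|g_0-g_1\|_1$.

Starting at time $1$, build each source from independent blocks of lengths $b=1,2,4,\dots$, drawn as in Lemma 9. Use $\lfloor m/2\rfloor$ positive and $\lceil m/2\rceil$ negative sources. Complete blocks cover at least half of the first $T$ steps, and a block of length $b$ contributes at least $bh^2/10$ to the squared distance. Sources of opposite labels therefore have squared distance at least $h^2T/20$ for every $T$.

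A noisy block of length $b$ has $\chi^2$ divergence at most $(2^{10}\eta_0)^{\lfloor b/10\rfloor+1}$ from $\bar g^{\otimes b}$. The sum of these bounds over $b=1,2,4,\dots$ tends to $0$ with $\eta_0$. We can thus fix $\eta_0$ so that the averaged densities satisfy $\|F_+-F_-\|_1\le1-3\delta$ for all $T$.

Take $T=\lfloor c\log m\rfloor$, with $c$ small enough that $(Cs)^T\le\sqrt m$ and $c\sigma^2\le h^2/20$. The blocks meeting the first $T$ steps have length at most $T$, so Lemma 10 applies with $b=T$ and its bound tends to $0$. Some realization of the sources therefore satisfies
$$\mathcal E_T\ge\frac13\Big(1-\frac{1-3\delta}2\Big)-o(1)=\frac16+\frac\delta2-o(1)>\delta .$$
The same holds at all earlier times, because $\mathcal E_T$ is nonincreasing. ∎
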